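# Capacity regions of a class of unmatched Gaussian broadcast channels with partially common messages

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies a product of any number of unmatched scalar Gaussian broadcast channels that carries a common message and partially common messages. Each subchannel has one narrowband receiver, which hears no other subchannel, and these receivers are partitioned into multicast groups. Any number of further receivers, with arbitrary gains, decode only the common message. The capacity region is obtained in closed form. It is achieved by repeating each group's codeword across its subchannels and letting the common message rotate the transmitted block. The method also gives the capacity region of a class of multi-antenna channels with single-antenna multicast receivers. For symmetric channels we determine exactly when $m$-letter superposition coding reaches a point on the curved part of the boundary. Already with three receivers and two subchannels, some points are missed for every $m$, whatever the input distribution.

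## I. Introduction

A broadcast (BC) channel connects one transmitter to several receivers [1]. A message is called common if every receiver requires it, particular if only one does, and partially common otherwise. The capacity region is the closure of the set of rate vectors at which all the messages can be delivered reliably.

The scalar Gaussian BC channel is degraded, and its capacity region is achieved by adding independent Gaussian codewords [2]. A multicarrier system is a product of such channels. The components are usually unmatched, meaning that they rank the receivers differently, so the product is not degraded. With two receivers, Gaussian superposition coding nevertheless remains optimal [3]. Gaussian signalling is also optimal on multi-antenna channels with particular messages [4] and, for two receivers, with an additional common message [5].

Gohary and Davidson [6] studied three receivers and two oppositely ordered subchannels, with three particular messages and a common message. They concluded that superposition coding with Gaussian signalling is again sufficient. Their broader programme [7] allows partially common messages and any number of receivers and subchannels. It raises the question of whether the same signalling is still adequate and, if not, what should replace it.

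The simplest model with a partially common message has one message for three receivers and a second message for two of them. It is one of the two three-receiver extensions of the problem solved in [8]. Superposition coding is known to be optimal for nested messages under various ordering assumptions [9]–[11]. However, Nair and Yazdanpanah [12] found a product of erasure channels on which the two-letter superposition region exceeds the one-letter region, without determining the capacity region. A similar two-letter improvement has recently been found for Marton's bound [13]. The recent formula in [14] concerns discrete two-receiver channels and uses auxiliary alphabets of unbounded size.

In this paper we determine capacity regions for Gaussian channels on which the customary signalling fails. The standing restriction in our converse is that each receiver of a multicast group observes a single scalar output. Our results are as follows.

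- For any number of parallel subchannels, with one narrowband receiver on each, we find the entire capacity region. The partition into groups is arbitrary, as are the number and the gains of the receivers that decode only the common message (Theorem 3).
- For a multi-antenna transmitter with one group of single-antenna receivers, we find the entire region under either of two explicit conditions. One of them holds on an open set of channels (Theorem 4).
- For the channel of [6] with its two weakest links removed, we find the capacity region with five of the seven possible messages, including all three partially common ones (Theorem 5).
- For symmetric channels we characterize the points on the curved boundary that $m$-letter superposition coding reaches. Some are reached for no $m$. For others, with a rich enough set of receivers, the admissible $m$ are given by the Hurwitz–Radon function (Theorem 6).
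- On the channel of [6] with all links present, and for an explicit range of gains, one partially common message makes additive superposition strictly suboptimal for any choice of codebooks (Theorem 7). We do not obtain the whole capacity region in that case.

The argument has three steps. First, the group codeword is spread by a real orthogonal design [15], which on parallel subchannels amounts to repetition. Such designs replace a log-determinant by the logarithm of a trace, which is normally counted as a loss [16]. Here it is an advantage, because it reduces the interference at the other receivers.

Second, the common message selects a rotation of the block, and this restores the output entropy that the design removes. The idea is related to generating codes by permutations [17], and our analysis uses a coupling in the spirit of [18].

Third, we show that no code causes less interference. This step combines the entropy power inequality with the concavity of mutual information in the gain matrix [19], [20]. Measuring interference by a mutual information follows [21].

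Section II gives the model. Sections III and IV derive inner and outer bounds, and Section V identifies cases in which they meet. Section VI examines superposition coding, and Section VII concludes. The longer proofs appear in the appendices.

*Notation:* Signals are real, logarithms are natural, and $\|\cdot\|$ is the Euclidean or Frobenius norm. A block of $n$ vectors in $\mathbb R^t$ is a $t\times n$ matrix. The letter $N$ denotes noise with independent standard Gaussian entries.

## II. System Model

An observation $HX+N$ is equivalent to $S^{1/2}X+N$ with $S=H^TH$. We call $S$ its gain matrix.

The channel has $G$ components, with inputs $X_g\in\mathbb R^{t_g}$, and finitely many receivers of two kinds.

- A *group receiver* $k\in\mathcal K_g$ observes only $X_g$, with gain matrix $S_k$ and output $Y_k$. It decodes the common message $M_0$ and the group message $M_g$. It is called *scalar* if $Y_k=h_k^TX_g+N_k$ with $h_k\ne0$, so that $S_k=h_kh_k^T$.
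- A *public receiver* $w$ observes $Z_w=(S_{wg}^{1/2}X_g+N_{wg})_{g=1}^G$ and decodes $M_0$.

The sets $\mathcal K_g$ are disjoint and nonempty. The messages are independent and uniform, with rates $R_0,\dots,R_G$, and the average error probability must vanish. Only the marginal channels matter, so we take all noises to be independent. A code of length $n$ must satisfy $\frac1nE[X_gX_g^T]\preceq K_g$, where $K_g\succ0$.

Our main case is the *parallel channel*, with $L$ scalar inputs $x_j$ and outputs

$$Y_j=\sqrt{a_j}\,x_j+N_j,\qquad Z_{wj}=\sqrt{b_{wj}}\,x_j+N_{wj},\qquad j=1,\dots,L. \tag{1}$$

Here $a_j>0$, $b_{wj}\ge0$, and $\mathcal K_1,\dots,\mathcal K_G$ is any partition of $\{1,\dots,L\}$. A group of size one has a particular message. In (1) we require only that subchannel $j$ have average power at most $P_j>0$. With $L=2$ and one public receiver that is weaker than $Y_j$ on subchannel $j$, this is the channel of [6] with $N_1^3=N_2^3=\infty$.

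Define

$$C(x)=\tfrac12\log(1+x),\qquad C(S,K)=\tfrac12\log\det(I+SK),$$

$$\phi_\theta(R)=C\big(\min\{\theta,1\}(e^{2R}-1)\big). \tag{2}$$

The function $\phi_\theta$ is convex and nondecreasing. For $0<\theta<1$ it is strictly convex, and $0<\phi_\theta'<1$. For a group of scalar receivers, put

$$\theta_g(S)=\max\Big\{\sum_{k\in\mathcal K_g}\beta_k:\ \beta_k\ge0,\ \sum_{k\in\mathcal K_g}\beta_kh_kh_k^T\preceq S\Big\}, \tag{3}$$

and write $\theta_{wg}=\theta_g(S_{wg})$. For the parallel channel,

$$\theta_{wg}=\sum_{j\in\mathcal K_g}b_{wj}/a_j. \tag{4}$$

## III. An Achievable Rate Region

We first construct a signal for one component, and omit the index $g$.

Given $m\times m$ matrices $B_1,\dots,B_t$ and $v\in\mathbb R^m$, let $B(v)$ be the $t\times m$ matrix with rows $(B_iv)^T$. Write $m$ as an odd multiple of $2^{4p+q}$ with $0\le q\le3$, and set $\rho(m)=8p+2^q$. The Hurwitz–Radon theorem (see [15]) states that matrices satisfying

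$$B(v)B(v)^T=\|v\|^2I_t\quad\text{for all }v \tag{5}$$

exist if and only if $t\le\rho(m)$. Fix such a family, of size $m_0$, and extend it block-diagonally to multiples $m$ of $m_0$.

Let $0\preceq Q\preceq K$. Take $v$, $T$ and $O$ independent, where $v\sim\mathcal N(0,I_m)$, the $m$ columns of $T$ are independent $\mathcal N(0,K-Q)$ vectors, and $O$ is a uniformly distributed $m\times m$ orthogonal matrix. Set

$$X=\big(T+Q^{1/2}B(v)\big)O,\qquad U=(T,O). \tag{6}$$

The common message will be carried by $U$, and the group message by $v$.

By (5), the map $v\mapsto S^{1/2}Q^{1/2}B(v)$ is $\sqrt{\operatorname{tr}(SQ)}$ times an isometry. Hence, for every $S\succeq0$,

$$I(X;S^{1/2}X+N\mid U)=m\,C(\operatorname{tr}(SQ)). \tag{7}$$

Given $U$, the signal occupies at most $m$ of the $tm$ dimensions. The next lemma shows that, without this conditioning, it conveys as much information as a Gaussian signal of covariance $K$.

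*Lemma 1:* Let $A$ be a sequence of random $t\times m$ matrices with $E[AA^T]=mK$ and $E\|AA^T/m-K\|\to0$ as $m\to\infty$. Let $O$ be uniform and independent of $A$, and let $Z=S^{1/2}AO+N$. Then

$$I(AO;Z)=m\,C(S,K)-o(m),\qquad I(A;Z)=o(m).$$

*Proof:* See Appendix I. ∎

The matrix $A=T+Q^{1/2}B(v)$ consists of independent, identically distributed blocks of $m_0$ columns. By (5) and the law of large numbers it satisfies the hypotheses of Lemma 1. Thus, for every $S\succeq0$,

$$I(X;S^{1/2}X+N)=m\,C(S,K)-o(m). \tag{8}$$

*Theorem 1:* Let $0\preceq Q_g\preceq K_g$ for each $g$. The group receivers need not be scalar. A nonnegative rate vector belongs to the capacity region if, for all $g$, $k\in\mathcal K_g$ and $w$,

$$R_g\le C(\operatorname{tr}(S_kQ_g)),\qquad R_0+R_g\le C(S_k,K_g), \tag{9a}$$

$$R_0+\sum_g\min\{R_g,\ C(\operatorname{tr}(S_{wg}Q_g))\}\le\sum_gC(S_{wg},K_g). \tag{9b}$$

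*Proof:* See Appendix II. ∎

With customary Gaussian signalling, each term $C(\operatorname{tr}(SQ))$ in (9) would be replaced by $C(S,Q)$. The two agree for a scalar receiver. The first is strictly smaller whenever $SQ$ has rank at least two.

## IV. Information Theoretic Bounds on Achievable Rates

For a random $t\times n$ matrix $X$ with finite second moments, let

$$f(S)=\tfrac1nI(X;S^{1/2}X+N).$$

By data processing, $f$ is nondecreasing in the semidefinite order. We use three published facts.

**(F1)** If $X^i$ converges in law to $X$, and the second moments are uniformly bounded, then the corresponding values of $f(S)$ converge for each $S$ [5, Appendices].

**(F2)** If $X$ has moments of all orders, then $f$ is concave on the positive semidefinite cone. At $S\succ0$, its second derivative in a symmetric direction $D$ is

$$-\frac1{2n}E\big\|\Phi^{1/2}(D\otimes I_n)\Phi^{1/2}\big\|^2, \tag{10}$$

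where $\Phi$ is the conditional covariance of the stacked rows of $X$ given $S^{1/2}X+N$ [19], [20, Lemma 4]. By truncation and (F1), concavity holds whenever the second moments are finite.

**(F3)** Independent random vectors $A,B\in\mathbb R^n$ with densities and finite covariances satisfy $e^{2h(A+B)/n}\ge e^{2h(A)/n}+e^{2h(B)/n}$. When the entropies are finite, equality requires $A$ and $B$ to be Gaussian with proportional covariances [22].

The following inequality allows the rows of $X$ to be arbitrarily dependent.

*Lemma 2:* Suppose that $\beta_k\ge0$, $\sum_k\beta_kh_kh_k^T\preceq S$ and $\theta=\sum_k\beta_k>0$. Then

$$f(S)\ \ge\ \sum_k\frac{\beta_k}{\theta}f(\theta h_kh_k^T)\ \ge\ \sum_k\frac{\beta_k}{\theta}\,\phi_\theta\big(f(h_kh_k^T)\big). \tag{11}$$

The same holds if every mutual information is conditioned on a random variable that, jointly with $X$, is independent of the noise.

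*Proof:* The first inequality follows from monotonicity and concavity. For $\theta\ge1$, the second follows from monotonicity.

For $\theta<1$, let $Y=h_k^TX+N$. The vector $\sqrt\theta\,Y+\sqrt{1-\theta}\,N'$ is an observation with gain $\theta h_kh_k^T$, so (F3) gives

$$e^{2f(\theta h_kh_k^T)}\ge\theta e^{2f(h_kh_k^T)}+1-\theta. \tag{12}$$

This is the required bound. The conditional version follows by averaging, since $\phi_\theta$ is convex. ∎

*Theorem 2:* If all group receivers are scalar, every vector in the capacity region satisfies

$$R_0+R_g\le C(h_k^TK_gh_k)\quad\text{for all }g\text{ and }k\in\mathcal K_g, \tag{13a}$$

$$R_0+\sum_g\phi_{\theta_{wg}}(R_g)\le\sum_gC(S_{wg},K_g)\quad\text{for all }w. \tag{13b}$$

For the parallel channel, these bounds hold under the subchannel power constraints alone, with $K_g=\operatorname{diag}(P_j:j\in\mathcal K_g)$.

*Proof:* See Appendix III. ∎

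## V. Capacity Regions

### A. The parallel channel

We can now state the main result.

*Theorem 3:* For all gains, powers and partitions, the capacity region of the parallel channel (1) is the set of nonnegative rate vectors satisfying

$$R_0+R_g\le C(a_jP_j)\quad\text{for all }g\text{ and }j\in\mathcal K_g, \tag{14a}$$

$$R_0+\sum_{g=1}^GC\Big(\min\Big\{1,\sum_{j\in\mathcal K_g}\frac{b_{wj}}{a_j}\Big\}\big(e^{2R_g}-1\big)\Big)\le\sum_{j=1}^LC(b_{wj}P_j)\quad\text{for all }w. \tag{14b}$$

*Proof:*

- Achievability: Put $\gamma_g=e^{2R_g}-1$ and $Q_g=\operatorname{diag}(\gamma_g/a_j:j\in\mathcal K_g)$. By (14a), $Q_g\preceq K_g=\operatorname{diag}(P_j:j\in\mathcal K_g)$ and (9a) holds. Since $\operatorname{tr}(S_{wg}Q_g)=\theta_{wg}\gamma_g$, condition (9b) is exactly (14b).
- Converse: Substitute (4) into Theorem 2. ∎

### B. Multi-antenna channels

Let $G=1$, let the group receivers be scalar, and put $\Gamma=\min_kh_k^TKh_k$. Denote the outer bound of Theorem 2 by

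$$\mathcal R=\big\{(R_0,R_1)\ge0:\ R_0+R_1\le C(\Gamma),\ \ R_0+\phi_{\theta(S_w)}(R_1)\le C(S_w,K)\ \text{for all }w\big\}.$$

For $S\succ0$, semidefinite duality applied to (3) gives

$$\theta(S)=\min\{\operatorname{tr}(SQ):\ Q\succeq0,\ h_k^TQh_k\ge1\text{ for all }k\}. \tag{15}$$

Indeed, this program is strictly feasible and has compact sublevel sets. It is the familiar relaxation of multicast beamforming [23]. Space-time block codes were used in that setting in [24].

*Theorem 4:*

(a) Suppose that $h_k^TKh_k=\Gamma$ for all $k$, and that every $S_w$ is a nonnegative combination of the matrices $h_kh_k^T$. Then the capacity region is $\mathcal R$, and $\theta(S_w)=\operatorname{tr}(S_wK)/\Gamma$.

(b) Let the $h_k$ be arbitrary, and let there be one public receiver, with $S\succ0$. Let $Q^\circ$ solve (15), let $\gamma^\circ=\max\{\gamma:\gamma Q^\circ\preceq K\}$, and put $R^\circ=C(\gamma^\circ)$. The capacity region and $\mathcal R$ agree on $\{R_1\le R^\circ\}$. They agree everywhere if

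$$C(\Gamma)-R^\circ\le C(S,K)-\phi_{\theta(S)}(R^\circ). \tag{16}$$

*Proof:* Only achievability is needed. Take $(R_0,R_1)\in\mathcal R$ and put $\gamma=e^{2R_1}-1$.

(a) Every feasible $\beta$ in (3) satisfies $\Gamma\sum_k\beta_k\le\operatorname{tr}(S_wK)$. The assumed representation of $S_w$ gives equality, which proves the formula for $\theta(S_w)$. Now apply Theorem 1 with $Q=(\gamma/\Gamma)K$.

(b) If $R_1\le R^\circ$, apply Theorem 1 with $Q=\gamma Q^\circ$. Note that $\gamma^\circ\le\Gamma$. Under (16), the point $(C(\Gamma)-R^\circ,R^\circ)$ therefore lies in $\mathcal R$ and is achievable. Sending part of $M_1$ within the common message gives all remaining points with $R_1\ge R^\circ$ and $R_0+R_1\le C(\Gamma)$. ∎

*Remark 1:* For every $t\ge2$, condition (16) holds on an open set of channels. Start from a channel in (a) with one public receiver, where the $h_kh_k^T$ span the symmetric matrices and all coefficients in the combination are positive. Then $K/\Gamma$ is the unique solution of (15), and $R^\circ=C(\Gamma)$. Condition (16) is strict because $\det(I+SK)>1+\operatorname{tr}(SK)$. By uniqueness and compactness, the minimizers for nearby data $(h_k,S,K)$ are close to $K/\Gamma$, so (16) persists. □

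### C. Three receivers and five messages

Take $L=2$ in (1), with a single public receiver $Z$ whose gains satisfy $b_j\le a_j$. We now allow five messages: $M_0$ for all receivers, $M_{12}$ for $Y_1$ and $Y_2$, $M_{jZ}$ for $Y_j$ and $Z$ ($j=1,2$), and $M_Z$ for $Z$ alone. Put

$$\theta=\frac{b_1}{a_1}+\frac{b_2}{a_2},\qquad R_\Sigma=R_0+R_{1Z}+R_{2Z}+R_Z,\qquad \sigma_j=C(a_jP_j)-R_0-R_{12}-R_{jZ}.$$

*Theorem 5:* The capacity region for these five messages is the set of nonnegative rate vectors satisfying

$$\sigma_1\ge0,\qquad\sigma_2\ge0,\qquad R_Z\le\sigma_1+\sigma_2,\qquad R_\Sigma+\phi_\theta(R_{12})\le C(b_1P_1)+C(b_2P_2). \tag{17}$$

*Proof:* See Appendix IV. ∎

## VI. The Limits of Superposition Coding

### A. Superposition coding over a fixed number of letters

Consider one group and one public receiver $Z$. The *$m$-letter superposition region* $\mathcal S_m$ is the closure of the set of nonnegative pairs that satisfy, for all $k$,

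$$mR_0\le I(U;Z),\qquad m(R_0+R_1)\le I(U;Z)+I(X;Y_k|U),\qquad m(R_0+R_1)\le I(X;Y_k), \tag{18}$$

for some $(U,X)$ in which the block $X\in\mathbb R^{t\times m}$ meets the input constraint. Neither the distribution nor the alphabet of $U$ is otherwise restricted. The construction (6) is of this form, with $m\to\infty$. We now ask whether the limit is needed.

We consider the symmetric channels with $t\ge2$ and

$$\|h_k\|=1,\qquad\sum_kp_kh_kh_k^T=\frac1tI,\qquad K=\Gamma I,\qquad S=\frac\theta tI,\qquad0<\theta<1, \tag{19}$$

for some weights $p_k>0$, which necessarily sum to one. Put $C_Z=t\,C(\theta\Gamma/t)$. By Theorem 4(a), the curved part of the capacity boundary consists of the points

$$(R_0,R_1)=\big(C_Z-C(\theta\gamma),\ C(\gamma)\big)\quad\text{with }\gamma>0\text{ and }R_0+R_1\le C(\Gamma). \tag{20}$$

*Theorem 6:* Under (19), a point (20) belongs to $\mathcal S_m$ if and only if both of the following hold:

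1. $t\gamma\le\Gamma$;
2. there are $m\times m$ matrices $B_1,\dots,B_t$ such that $\sum_ih_{ki}B_i$ is orthogonal for every $k$.

The conditions remain necessary if the input constraint is relaxed to $E\|X\|^2\le mt\Gamma$.

*Proof:* See Appendix V. ∎

*Remark 2:* Take two subchannels with $a_j=1$, $b_j=1/30$ and $P_j=15$, so that $\Gamma=15$ and $\theta=1/15$. For $\gamma=10$, the point

$$(R_0,R_1)=\big(\tfrac12\log1.35,\ \tfrac12\log11\big)$$

satisfies (20), because $1.35\cdot11<16$. It violates the first condition of Theorem 6. This three-receiver channel therefore has a closed-form capacity region that differs from $\mathcal S_m$ for every $m$. □

*Remark 3:* Suppose that the $h_kh_k^T$ span the symmetric matrices. The second condition says that $h_k^TB(v)B(v)^Th_k=\|v\|^2$ for all $k$ and $v$, which is then equivalent to (5). Thus a point (20) with $t\gamma\le\Gamma$ lies in $\mathcal S_m$ exactly when $t\le\rho(m)$. No odd $m$ suffices. Since $\rho(m)\le2\log_2m+2$, at least $2^{t/2-1}$ letters are required. □

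### B. Channels with all links present

Finally, consider the channel of [6] with unit power on each subchannel. Let receivers $Y$, $Z$ and $W$ have gain matrices $\operatorname{diag}(a,c)$, $\operatorname{diag}(b,b)$ and $\operatorname{diag}(c,a)$, where $a>b>c>0$. Message $M_1$ is required by $Y$ and $W$. Message $M_0$ is required by $Z$ and by any subset of $\{Y,W\}$.

Call a code *additive* if $M_1$ is split into independent parts $(M_1',M_1'')$, the transmitted block is

$$X=u(M_0,M_1')+v(M_1''),$$

and $Z$ decodes $(M_0,M_1')$. The maps $u$ and $v$ are arbitrary. In particular, the codebooks may be non-Gaussian, and may be correlated across time and subchannels. Write $\bar s=s/(1+s)$.

*Theorem 7:* Suppose that $\bar a\bar c\le\bar b^2$ and $\kappa:=(\bar a+\bar c)/(2b)>1$. Then the pair

$$R_0=-\tfrac12\log(1-\bar a\bar c)>0,\qquad R_1=C(a+c),$$

which has $R_0+R_1=C(a)+C(c)$, belongs to the capacity region. Every pair achieved by additive codes satisfies

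$$\kappa R_0+R_1\le C(a)+C(c). \tag{21}$$

Hence additive codes are strictly suboptimal.

*Proof:* See Appendix VI. ∎

The hypotheses hold for $(a,b,c)=(3,\frac14,\frac1{19})$, with $\kappa=1.6$.

*Remark 4:* The example extends to every message set in which one message is required by at least two receivers but not by a third, and that third receiver requires some other message. Let these three receivers play the roles of $Y$, $W$ and $Z$. Set all other rates to zero, and give all other receivers the gains of $Y$. The conclusion is unchanged, because $Y$ decodes both messages in our construction. □

## VII. Conclusion

We have determined the capacity region of parallel Gaussian BC channels with disjoint groups of narrowband receivers and arbitrary public receivers, together with related multi-antenna and five-message regions. The optimal codes confine each group signal to a low-dimensional subspace whose orientation carries information. On some of these channels no superposition region with a fixed number of letters equals the capacity region.

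Our converse relies on scalar group receivers. It does not give the full region of the channel in Section VI-B, nor the region obtained by adding particular messages for $Y_1$ and $Y_2$ to Theorem 5.

## Appendix I: Proof of Lemma 1

Assume that $m\ge t$. Let $\Omega$ be uniform over the $t\times m$ matrices with orthonormal rows. By the polar decomposition, for any fixed $t\times m$ matrix $a$, the matrix $aO$ has the law of $(aa^T)^{1/2}\Omega$.

Let $A'$ have independent $\mathcal N(0,K)$ columns, with $A$, $A'$ and $\Omega$ independent. The law of $A'$ is invariant under right rotations, so it is also the law of $(A'A'^T)^{1/2}\Omega$. Let $\nu$ be the law of $S^{1/2}A'+N$.

Both $P_{Z|A=a}$ and $\nu$ are mixtures over $(A',\Omega)$ of Gaussian laws with identity covariance. Joint convexity of relative entropy gives

$$E\,D(P_{Z|A}\|\nu)\le\tfrac12\lambda_{\max}(S)\,E\big\|(AA^T)^{1/2}-(A'A'^T)^{1/2}\big\|^2.$$

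For positive semidefinite $P$ and $P'$, the quantity $\|P^{1/2}-P'^{1/2}\|^2$ is at most the trace norm of $P-P'$ [25]. Both $AA^T/m$ and $A'A'^T/m$ converge in mean to $K$. Therefore

$$I(A;Z)+D(P_Z\|\nu)=E\,D(P_{Z|A}\|\nu)=o(m).$$

Both terms on the left are nonnegative, so each is $o(m)$.

The log-density of $\nu$ is an affine function of $zz^T$, and $E[ZZ^T]$ is the same under $P_Z$ and $\nu$. Hence

$$D(P_Z\|\nu)=h(\nu)-h(Z)=m\,C(S,K)-I(AO;Z).$$

This proves both assertions. ∎

## Appendix II: Proof of Theorem 1

Use (6) independently on each component, with a common $m$, and let $U=(U_1,\dots,U_G)$. Treat a block of $m$ channel uses as one symbol.

For each value of $M_0$, draw a sequence of independent copies of $U$. For each $g$ and each value of $(M_0,M_g)$, draw an independent sequence of independent copies of $v_g$. Transmit according to (6). All relevant mutual informations are finite, so the usual packing bounds apply, with typicality defined through information densities.

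Receiver $k\in\mathcal K_g$ decodes $(M_0,M_g)$ jointly. It succeeds if

$$mR_g<I(X_g;Y_k|U_g),\qquad m(R_0+R_g)<I(X_g;Y_k).$$

For a public receiver $w$, let $\mathcal D=\{g:R_g<C(\operatorname{tr}(S_{wg}Q_g))\}$. This receiver seeks the unique value of $M_0$ for which $(U,(v_g)_{g\in\mathcal D})$ is typical with its output for some choice of $(M_g)_{g\in\mathcal D}$. For a wrong value of $M_0$, these sequences are independent of the output. The receiver therefore succeeds if

$$m\Big(R_0+\sum_{g\in\mathcal D}R_g\Big)<\sum_{g\in\mathcal D}I(X_g;Z_{wg})+\sum_{g\notin\mathcal D}\big[I(X_g;Z_{wg})-I(X_g;Z_{wg}|U_g)\big].$$

By (7) and (8), these conditions, divided by $m$, tend to (9). Given a vector that satisfies (9), lower its positive rates slightly and take $m$ large. Error events for a message of rate zero do not occur.

To meet the input constraints, scale the signals by a factor slightly below one, and send zero whenever a codeword still violates a constraint. By the law of large numbers this has vanishing probability. Taking the closure completes the proof. ∎

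## Appendix III: Proof of Theorem 2

Inequality (13a) is the single-user bound. To prove (13b), fix $w$ and omit it from the notation. Let $\epsilon_n\to0$ denote the terms arising from Fano's inequality. Then

$$n(R_0-\epsilon_n)\le I(X;Z)-I(X;Z|M_0)\le n\sum_gC(S_g,K_g)-I(X;Z|M_0). \tag{22}$$

On the parallel channel, $I(X;Z)\le n\sum_jC(b_jP_j)$ follows from the power constraints alone. It remains to bound $I(X;Z|M_0)$ from below.

For each $g$, take an optimal $\beta$ in (3), and choose $k_g\in\mathcal K_g$ with probability $\beta_{k_g}/\theta_g$. If $\theta_g=0$, choose $k_g$ arbitrarily. Then

$$\bigoplus_gS_g\succeq E\Big[\bigoplus_g\theta_gh_{k_g}h_{k_g}^T\Big].$$

Apply monotonicity and concavity to the whole input, conditionally on $M_0$. For at least one choice of $(k_1,\dots,k_G)$ we obtain

$$I(X;Z|M_0)\ge I(X;\tilde Y_1,\dots,\tilde Y_G|M_0),$$

where $\tilde Y_g=\sqrt{\vartheta_g}\,Y_{k_g}+\sqrt{1-\vartheta_g}\,N_g'$ and $\vartheta_g=\min\{\theta_g,1\}$.

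Number the groups so that the slopes $c_g=\phi_{\theta_g}'(R_g)\in[0,1]$ are nonincreasing, and define

$$nr_g=I(X;Y_{k_g}|M_0,Y_{k_1},\dots,Y_{k_{g-1}}).$$

Each $\tilde Y_i$ is a degraded version of $Y_{k_i}$, and conditioning reduces entropy. Hence

$$I(X;\tilde Y_g|M_0,\tilde Y_1,\dots,\tilde Y_{g-1})\ge I(X;\tilde Y_g|M_0,Y_{k_1},\dots,Y_{k_{g-1}})\ge n\phi_{\theta_g}(r_g).$$

The last step is the conditional form of Lemma 2, and is trivial if $\theta_g=0$.

The outputs $Y_{k_1},\dots,Y_{k_g}$ suffice to decode $M_1,\dots,M_g$. Thus $\sum_{i\le g}(r_i-R_i)\ge-\epsilon_n$ for each $g$. Put $c_{G+1}=0$. Convexity and summation by parts give

$$\sum_g\big[\phi_{\theta_g}(r_g)-\phi_{\theta_g}(R_g)\big]\ge\sum_g(c_g-c_{g+1})\sum_{i\le g}(r_i-R_i)\ge-\epsilon_n.$$

By the chain rule, $I(X;Z|M_0)\ge n\sum_g\phi_{\theta_g}(R_g)-n\epsilon_n$. Substituting into (22) proves (13b). ∎

## Appendix IV: Proof of Theorem 5

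Let $M=(M_0,M_{1Z},M_{2Z},M_Z)$ be the messages of $Z$, and let $F_j=(M_0,M_{12},M_{jZ})$ be those of $Y_j$. Write $X_j$ for the block sent on subchannel $j$, and put $C_Z=C(b_1P_1)+C(b_2P_2)$.

### A. Converse

By Fano's inequality,

$$0\le I(X_j;Y_j|F_j)=I(X_j;Y_j)-I(F_j;Y_j)\le n(\sigma_j+\epsilon_n).$$

Since $Z$ is a degraded version of $(Y_1,Y_2)$,

$$n(R_Z-\epsilon_n)\le I(X;Y_1,Y_2|F_1,F_2)\le\sum_jI(X_j;Y_j|F_j).$$

These bounds give the first three inequalities in (17).

The proof of (13b) used only two properties of $M_0$: it is decoded by $Z$, and it is independent of the group messages. Replacing $M_0$ by $M$ therefore gives the fourth inequality.

### B. Achievability

We prove achievability with $C(\theta\gamma)$ in place of $\phi_\theta(R_{12})$, where $\gamma=e^{2R_{12}}-1$. This suffices when $\theta\le1$. When $\theta>1$, merge $M_{12}$ into $M_0$ and apply the result with $\gamma=0$.

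Put $r_j=C(a_jP_j)-R_{12}=R_0+R_{jZ}+\sigma_j$. Use a separate rotation on each subchannel:

$$X_j=\big(T_j+\sqrt{\gamma/a_j}\,v^T\big)O_j,\qquad U_j=(T_j,O_j).$$

Here $v\sim\mathcal N(0,I_m)$, the row $T_j$ has independent $\mathcal N(0,P_j-\gamma/a_j)$ entries, and all five variables are independent.

Lemma 1 with $t=1$ gives $I(v;Z_j)=o(m)$. Together with (7), it also gives

$$I(U_j;Y_j)=mr_j-o(m),\qquad I(v;Y_j|U_j)=mR_{12}. \tag{23}$$

The two subchannels are conditionally independent given $v$, so $I(X;Z)\ge\sum_jI(X_j;Z_j|v)=mC_Z-o(m)$. Also $I(X;Z|U_1,U_2)=mC(\theta\gamma)$. Hence

$$I(U_1,U_2;Z)\ge m\big(C_Z-C(\theta\gamma)\big)-o(m)\ge mR_\Sigma-o(m). \tag{24}$$

The Markov chain $(U_2,Z_2)-v-Z_1$ and the inequality $b_2\le a_2$ give

$$I(U_2;Z)\le I(U_2;Z_2)+I(v;Z_1)\le mr_2+o(m).$$

Subtracting this from (24) yields

$$I(U_1;Z|U_2)\ge m(R_\Sigma-r_2)-o(m). \tag{25}$$

The same bound holds with the subchannels interchanged.

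Assign to each value of $M$ two independent uniform bin indices $H_1,H_2$, of rates $\sigma_1,\sigma_2$. Draw three independent codebooks: one for each $U_j$, indexed by $J_j=(M_0,M_{jZ},H_j)$, and one for $v$, indexed by $M_{12}$.

The index $J_j$ has rate $r_j$. By (23), receiver $Y_j$ can decode $J_j$ and then $M_{12}$. Receiver $Z$ treats $v$ as noise and searches over the values of $M$. The wrong values are of three kinds.

- Both indices differ from the transmitted ones. There are at most $e^{nR_\Sigma}$ such values, and (24) applies.
- Only $J_2$ agrees. The expected number of such values is at most $e^{n(R_{1Z}+R_Z-\sigma_2)}=e^{n(R_\Sigma-r_2)}$, and (25) applies. The case in which only $J_1$ agrees is symmetric.
- Both indices agree. The expected number of such values is at most $e^{n(R_Z-\sigma_1-\sigma_2)}$.

Multiply the message rates by $1-2\delta$ and the bin rates by $1-\delta$, keeping $\gamma$ fixed. For large $m$, each error event is then either empty or has vanishing probability. Enforce the power constraints as in Appendix II, and let $\delta\to0$. ∎

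## Appendix V: Proof of Theorem 6

### A. Sufficiency

The second condition gives $\|h_k^TB(v)\|=\|v\|$ for all $k$. By (19), it follows that $\|B(v)\|^2=t\|v\|^2$.

Let $v\sim\mathcal N(0,I_m)$. As a vector in $\mathbb R^{tm}$, the signal $V=\sqrt\gamma B(v)$ has covariance $t\gamma\Pi$, where $\Pi$ is an orthogonal projection of rank $m$. By the first condition there is an independent $U\sim\mathcal N(0,\Gamma I-t\gamma\Pi)$. Then $X=U+V$ is white with variance $\Gamma$, and

$$I(X;Y_k)=mC(\Gamma),\qquad I(X;Y_k|U)=mC(\gamma),\qquad I(U;Z)=m\big(C_Z-C(\theta\gamma)\big).$$

Thus (18) holds.

### B. Necessity

*1) A deficit that must vanish:* Let $c=\phi_\theta'(R_1)\in(0,1)$. For a law $\pi$ on $\mathbb R^{t\times m}$ with finite second moments, let $f_\pi$ be its function from Section IV, and define

$$\Delta(\pi)=f_\pi(S)-\phi_\theta(R_1)-c\sum_kp_k\big(f_\pi(h_kh_k^T)-R_1\big).$$

Lemma 2 with $\beta_k=\theta p_k$, followed by the tangent bound for $\phi_\theta$, shows that $\Delta(\pi)\ge0$.

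Suppose that the point (20) lies in $\mathcal S_m$. There is then a sequence $(U^i,X^i)$ with $E\|X^i\|^2\le mt\Gamma$ that satisfies (18) up to $o(1)$. Put

$$d=C_Z-\tfrac1mI(X^i;Z)\ge0,\qquad z=\tfrac1mI(X^i;Z|U^i),\qquad r_k=\tfrac1mI(X^i;Y_k|U^i).$$

Since $R_0=C_Z-\phi_\theta(R_1)$, the first two constraints in (18) read

$$d+z\le\phi_\theta(R_1)+o(1),\qquad d+z-r_k\le\phi_\theta(R_1)-R_1+o(1).$$

Combining them with weights $1-c$ and $cp_k$ gives

$$d+E\,\Delta(P_{X^i|U^i})\to0. \tag{26}$$

*2) Passing to a limit:* By the power constraint, $md$ is at least the relative entropy of $Z$ with respect to $\mathcal N(0,(1+\theta\Gamma/t)I)$. Thus $Z$ converges in law to this Gaussian. Dividing characteristic functions by that of the noise shows that $X^i$ converges in law to $X^*\sim\mathcal N(0,\Gamma I)$.

Let $\psi(x)=\exp(\|x\|^2/(2t\gamma))$ if $t\gamma>\Gamma$, and let $\psi=1$ otherwise. In both cases $\Lambda=E\psi(X^*)$ is finite. We may therefore choose $\tau_i\to\infty$ so slowly that $E\min\{\psi(X^i),\tau_i\}\le2\Lambda$ for all large $i$.

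Apply Markov's inequality to three nonnegative functions of $U^i$. It provides values $u_i$ whose conditional laws $\pi_i=P_{X^i|U^i=u_i}$ satisfy

$$\Delta(\pi_i)\to0,\qquad E_{\pi_i}\|X\|^2\le4mt\Gamma,\qquad E_{\pi_i}\min\{\psi,\tau_i\}\le8\Lambda.$$

A subsequence converges weakly to a law $\pi$. By (F1), $\Delta(\pi)=0$. Passing to the limit for each fixed truncation of $\psi$, and then using monotone convergence, gives

$$E_\pi\psi\le8\Lambda. \tag{27}$$

*3) The structure of $\pi$:* Let $X\sim\pi$. Since $\Delta(\pi)=0$ and all $p_k>0$, every inequality used to prove $\Delta\ge0$ is an equality.

Strict convexity of $\phi_\theta$ gives $f_\pi(h_kh_k^T)=R_1$ for all $k$. By the equality case of (F3) in (12), $h_k^TX+N$ is Gaussian with covariance proportional to $I$. Hence $h_k^TX$ is Gaussian with covariance $\gamma I_m$. The $h_k$ span $\mathbb R^t$, so $X$ has moments of all orders.

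We also have $f_\pi(S)=\sum_kp_kf_\pi(\theta h_kh_k^T)$. Equality in Jensen's inequality with positive weights forces the concave function $f_\pi$ to be affine on the convex hull of the matrices $\theta h_kh_k^T$. The matrix $S\succ0$ lies in the relative interior of this hull. Therefore (10) vanishes for each $D=h_kh_k^T-I/t$.

Let $\mathcal E$ be the linear space parallel to the affine hull of the support of $\pi$. Every posterior law has a positive density with respect to $\pi$, so the range of $\Phi$ is $\mathcal E$. The vanishing of (10) thus means that

$$\|h_k^Tx\|^2=\|x\|^2/t\quad\text{for all }x\in\mathcal E\text{ and all }k. \tag{28}$$

Fix one receiver, say $k=1$. By (28), the map $x\mapsto x^Th_1$ from $\mathcal E$ to $\mathbb R^m$ is injective. It is surjective because $h_1^TX$ has covariance $\gamma I_m$. Its inverse is linear, and so has the form $v\mapsto B(v)$. Equation (28) now gives $\|\sum_ih_{ki}B_iv\|=\|v\|$ for every $k$, which is the second condition.

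Finally, $X=EX+\sqrt\gamma B(v)$ with $v\sim\mathcal N(0,I_m)$ and $\|B(v)\|^2=t\|v\|^2$. If $t\gamma>\Gamma$, averaging over $v$ and $-v$ gives $E_\pi\psi\ge E\exp(\|v\|^2/2)=\infty$. This contradicts (27), so the first condition holds as well. ∎

## Appendix VI: Proof of Theorem 7

Apply Theorem 1 with one component, $K=Q=I_2$, group receivers $Y$ and $W$, and public receiver $Z$. Since $1+a+c=(1+a)(1+c)(1-\bar a\bar c)$, the stated pair meets (9a) with equality. It meets (9b) because

$$2C(b)-C(2b)=-\tfrac12\log(1-\bar b^2)\ge R_0.$$

All three receivers decode $M_0$ in this construction.

Now consider an additive code. Let $d_j$ be the variance per symbol of $u$ on subchannel $j$. Since $u$ and $v$ are independent, the corresponding variance of $v$ is at most $1-d_j$. Revealing $v$ to receiver $Z$ gives

$$R_0+R_1'\le C(bd_1)+C(bd_2)+\epsilon_n\le\tfrac b2(d_1+d_2)+\epsilon_n. \tag{29}$$

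Revealing $u$ to receiver $Y$, and using the concavity of $C$, gives

$$R_1''\le C(a(1-d_1))+C(c(1-d_2))+\epsilon_n\le C(a)+C(c)-\tfrac12(\bar ad_1+\bar cd_2)+\epsilon_n.$$

Averaging this with the corresponding bound for $W$ yields

$$R_1''\le C(a)+C(c)-\kappa\tfrac b2(d_1+d_2)+\epsilon_n. \tag{30}$$

Add $\kappa$ times (29) to (30). Since $\kappa>1$ and $R_1=R_1'+R_1''$, letting $n\to\infty$ proves (21). ∎
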